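# A short convergence proof for a projection algorithm for the strong vector equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of [J.-X. Huang, S.-H. Wang, J.-Y. Mao, J. Nonlinear Sci. Appl., **10** (2017), 4337–4351] for the strong vector equilibrium problem. The bifunction takes values in a locally convex space and satisfies the original assumptions: it is cone-continuous, zero on the diagonal, cone-convex in its second variable and suitably directed in its first. The theorem says that the iterates converge to a solution if the sets onto which they are projected have a common point, and that they cannot converge if there is no solution. One inequality, combined with uniform continuity, replaces the three-step limiting argument of the original proof. Compact convex subsets of a Hilbert space and closed convex subsets of $\mathbb R^n$ are treated together.

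*Keywords:* Strong vector equilibrium problem, projection algorithm, Fejér monotonicity, uniform continuity, dual cone.

*2020 MSC:* 49J40, 47J25, 90C33.

## 1. Introduction

Given a set $X$ and a function $g:X\times X\to\mathbb R$, the equilibrium problem asks for a point $\bar x\in X$ with

$$g(\bar x,y)\geqslant 0,\quad\forall y\in X. \tag{EP}$$

Minimization problems and variational inequalities are among its special cases (see [3]). If $g$ is replaced by a mapping $f$ into a vector space ordered by a convex cone $C$, one obtains the strong vector equilibrium problem, which asks for $\bar x\in X$ with

$$f(\bar x,y)\in C,\quad\forall y\in X. \tag{SVEP}$$

In 2003, Iusem and Sosa [7] approached EP in $\mathbb R^n$ through a convex feasibility problem, projecting at each step onto an almost most violated constraint. In 2009, Cheng and Liu [5] gave a projection method for weak vector equilibrium problems. In 2015, Wang and Li [11] gave one for SVEP, using a nonlinear scalarization that needs an interior point of $C$. In 2017, Huang, Wang and Mao [6] removed this requirement by stating the algorithm directly in terms of the order. Their main result is [6, Theorem 4.4], for compact convex sets in a Hilbert space. Its companion [6, Theorem 4.10] covers closed convex sets in $\mathbb R^n$ and contains [7, Theorem 3.3].

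The proof in [6] is the only earlier proof of the general theorem that we know. It extracts a limit $x^*$ of the iterates and a limit $y^*$ of the selected constraint indices. It then determines $f(y^*,x^*)$, compares the other constraints with this limiting one on a family of open balls, and finally extends the comparison to a closed ball.

Our purpose is to show that this analysis can be omitted. The selected constraint holds at the projected point, so by uniform continuity it almost holds at the current iterate when the step is short. Because it is almost the most violated one, all the constraints considered so far almost hold as well. This is inequality (4.4) below. We use it to prove both theorems of [6] with no additional hypothesis.

The algorithm and the theorems belong to [6, 7], as does the general plan of combining Fejér monotonicity (see [1, Chapter 5]) with a Minty-type argument. Most violated constraint control is a classical device for convex feasibility problems (see [4]). Beyond elementary topology, we use without proof only the characterization of the metric projection and the Hahn–Banach separation theorem.

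## 2. Preliminaries

This section fixes the notation and records two standard facts.

Throughout, $H$ is a real Hilbert space. If $K\subseteq H$ is nonempty, closed and convex, each $x\in H$ has a unique nearest point $z=P_K(x)$ in $K$, and $\langle x-z,z-p\rangle\geqslant0$ for all $p\in K$. Expanding $\|(x-z)+(z-p)\|^2$ gives

$$\|z-p\|^2\leqslant\|x-p\|^2-\|x-z\|^2,\quad\forall p\in K. \tag{2.1}$$

Next, $Z$ is a real locally convex Hausdorff space and $C\subseteq Z$ is a nonempty closed convex cone. We write $a\preceq b$ for $b-a\in C$. The dual cone $C^*$ consists of the continuous linear functionals on $Z$ that are nonnegative on $C$.

**Definition 2.1** ([8])**.** Consider a mapping $h:D\to Z$, where $D$ is a convex subset of a normed space.

(i) $h$ is *$C$-continuous* if, for every $w_0\in D$ and every neighborhood $V$ of $0$ in $Z$, all $w\in D$ sufficiently near $w_0$ satisfy
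$$h(w)-h(w_0)\in(V+C)\cap(V-C).$$

(ii) $h$ is *$C$-convex* if $h((1-t)u+tv)\preceq(1-t)h(u)+th(v)$ for all $u,v\in D$ and $t\in[0,1]$.

The next lemma is the usual linear scalarization of vector optimization (cf. [8]). It needs no interior point of $C$.

**Lemma 2.2.**

(i) *$a\preceq b$ if and only if $\varphi(a)\leqslant\varphi(b)$ for every $\varphi\in C^*$.*

(ii) *If $h$ is $C$-continuous and $\varphi\in C^*$, then $\varphi\circ h$ is continuous.*

*Proof.* (i) Necessity is clear. In a locally convex space, a point outside a closed convex set is strictly separated from it by a continuous linear functional [10, Theorem 3.4]. So if $b-a\notin C$, there is such a functional $\varphi$ with $\varphi(b-a)<\inf_C\varphi$. As $C$ is a cone, this infimum is $0$. Hence $\varphi\in C^*$ and $\varphi(b)<\varphi(a)$.

(ii) Given $\eta>0$, take $V=\{v:|\varphi(v)|<\eta\}$. Then $\varphi>-\eta$ on $V+C$ and $\varphi<\eta$ on $V-C$. □

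## 3. Auxiliary problem

We now state the standing assumptions and relate SVEP to a feasibility problem.

In the rest of the paper, $e\in C$ is fixed, and $X\subseteq H$ is a nonempty closed convex set **whose bounded closed subsets are compact**. Every nonempty compact convex set qualifies, and so does every nonempty closed convex subset of $\mathbb R^n$. The bifunction $f:X\times X\to Z$ satisfies the four conditions of [6]:

(P1) $f$ is $C$-continuous on $X\times X$;

(P2) $f(x,x)=0$ for each $x\in X$;

(P3) $f(x,\cdot)$ is $C$-convex for each $x\in X$;

(P4) given $x,u_1,u_2\in X$, some $u\in X$ with $\|u\|\leqslant\max\{\|u_1\|,\|u_2\|\}$ satisfies $f(u_i,x)\preceq f(u,x)$ for $i=1,2$.

For $\varphi\in C^*$, put $f_\varphi=\varphi\circ f$. By Lemma 2.2, this real function is continuous, zero on the diagonal and convex in its second variable. For each $y\in X$, the set

$$L_f(y)=\{x\in X:f(y,x)\preceq0\}=\bigcap_{\varphi\in C^*}\{x\in X:f_\varphi(y,x)\leqslant0\}$$

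is therefore closed and convex, and it contains $y$. The auxiliary problem (AP) is to find a point common to all the sets $L_f(y)$, $y\in X$.

A point solves SVEP as soon as it satisfies the nearby constraints of AP. The argument goes back to Minty [9]. See [3] for bifunctions and [2] for a local version.

**Lemma 3.1.** *Let $x\in X$ and $r>\|x\|$. If $f(u,x)\preceq0$ for all $u\in X$ with $\|u\|\leqslant r$, then $x$ solves SVEP.*

*Proof.* Fix $y\in X$ and $\varphi\in C^*$, and put $u_t=(1-t)x+ty$. For small $t>0$ we have $u_t\in X$ and $\|u_t\|\leqslant r$, so

$$0=f_\varphi(u_t,u_t)\leqslant(1-t)f_\varphi(u_t,x)+tf_\varphi(u_t,y)\leqslant tf_\varphi(u_t,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives $f_\varphi(x,y)\geqslant0$. By Lemma 2.2 (i), $f(x,y)\in C$. □

## 4. Algorithm and its convergence

Here we recall the algorithm of [6] and prove its convergence theorem. Fix $\alpha\in(0,1)$, numbers $\lambda_m\in[\alpha,1]$, and tolerances $\varepsilon_m\geqslant0$ with $\varepsilon_m\to0$.

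**Algorithm 4.1** ([6])**.**

**Step 0.** Pick $x_0\in X$ and start with $m=0$.

**Step 1.** Put
$$\rho_m=\max_{0\leqslant j\leqslant m}\|x_j\|,\qquad X_m=\{x\in X:\|x\|\leqslant\rho_m+1\}. \tag{4.1}$$

**Step 2.** Select $y_m\in X_m$ with
$$f(y,x_m)\preceq f(y_m,x_m)+\varepsilon_me,\quad\forall y\in X_m. \tag{4.2}$$

**Step 3.** Put
$$z_m=P_{L_f(y_m)}(x_m),\qquad x_{m+1}=(1-\lambda_m)x_m+\lambda_mz_m. \tag{4.3}$$

**Step 4.** Increase $m$ by one and go to Step 1.

The first lemma only guarantees that these sequences exist. It is the one place where (P4) is used.

**Lemma 4.2.** *Every step of Algorithm 4.1 can be carried out.*

*Proof.* Suppose $x_0,\dots,x_m\in X$ have been constructed. The set $X_m$ is compact and contains $x_m$. Its subsets

$$\{u\in X_m:f(y,x_m)\preceq f(u,x_m)\},\quad y\in X_m,$$

are closed by Lemma 2.2, and any finitely many of them intersect by repeated use of (P4). So they have a common point $y_m$, which satisfies (4.2) because $\varepsilon_me\in C$. The projection $z_m$ exists because $L_f(y_m)$ is nonempty, closed and convex. Finally, $x_{m+1}\in X$ by convexity. □

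The next lemma contains the main estimate.

**Lemma 4.3.** *Suppose that the sequence $\{x_m\}$ of Algorithm 4.1 is bounded and that $\|x_m-z_m\|\to0$. Then every cluster point $x^*$ of $\{x_m\}$ lies in all the sets $L_f(y_k)$ and solves SVEP.*

*Proof.* The sequence $\{z_m\}$ is bounded, and so is $\{y_m\}$ by (4.1). Hence all $x_m,y_m,z_m$ lie in one compact set $K\subseteq X$.

Fix $k\geqslant0$, $y\in X_k$ and $\varphi\in C^*$. For $m\geqslant k$ we have $y\in X_m$. Also $f_\varphi(y_m,z_m)\leqslant0$, because $z_m\in L_f(y_m)$. Thus (4.2) gives

$$f_\varphi(y,x_m)\leqslant f_\varphi(y_m,x_m)-f_\varphi(y_m,z_m)+\varepsilon_m\varphi(e). \tag{4.4}$$

The right side tends to $0$, since $f_\varphi$ is uniformly continuous on $K\times K$. Along a subsequence converging to $x^*$, the left side tends to $f_\varphi(y,x^*)$. By Lemma 2.2 (i),

$$f(y,x^*)\preceq0,\quad\forall y\in X_k,\ \forall k\geqslant0. \tag{4.5}$$

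Taking $y=y_k$ shows that $x^*\in L_f(y_k)$ for every $k$. Now choose $k$ with $\|x^*-x_k\|<1$. Then $\|x^*\|<\rho_k+1$, so $x^*$ solves SVEP by (4.5) and Lemma 3.1 with $r=\rho_k+1$. □

We can now prove Theorems 4.4 and 4.10 of [6] in one statement.

**Theorem 4.4.** *Under the assumptions of Section 3, any sequences $\{x_m\}$, $\{y_m\}$ produced by Algorithm 4.1 have the following properties.*

(i) *If $S=\bigcap_{m=1}^\infty L_f(y_m)$ is nonempty, then $\{x_m\}$ converges in norm and its limit solves SVEP.*

(ii) *Whenever $\{x_m\}$ converges in norm, its limit solves SVEP. In particular, $\{x_m\}$ cannot converge if SVEP has no solution.*

*Proof.* (i) Let $p\in S$ and $m\geqslant1$. By the convexity of $\|\cdot\|^2$ and (2.1),

$$\begin{aligned}\|x_{m+1}-p\|^2&\leqslant(1-\lambda_m)\|x_m-p\|^2+\lambda_m\|z_m-p\|^2\\&\leqslant\|x_m-p\|^2-\alpha\|x_m-z_m\|^2.\end{aligned} \tag{4.6}$$

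Hence $\{x_m\}$ is bounded, and summing over $m$ shows that $\|x_m-z_m\|\to0$. Being bounded in $X$, the sequence $\{x_m\}$ has a cluster point $x^*$. By Lemma 4.3, $x^*$ solves SVEP and belongs to $S$. We may therefore take $p=x^*$ in (4.6). The sequence $\{\|x_m-x^*\|\}_{m\geqslant1}$ is then nonincreasing and has a subsequence tending to $0$, so $x_m\to x^*$.

(ii) If $\{x_m\}$ converges, it is bounded, and (4.3) gives $\alpha\|x_m-z_m\|\leqslant\|x_{m+1}-x_m\|\to0$. By Lemma 4.3, its limit solves SVEP. □

*Remark 4.5.* The argument simplifies the proof of [6, Theorem 4.4] in the following respects. The first three apply even when $Z=\mathbb R$.

(i) No cluster point $y^*$ of $\{y_m\}$ is extracted. Step (I) of that proof, which establishes $f(y^*,x^*)=0$, disappears. So does the comparison of $f(y,x^*)$ with $f(y^*,x^*)$ in Step (II). Inequality (4.4) replaces both.

(ii) The limit is taken for $y$ in a fixed set $X_k$, which already contains $y_k$. The number $\sup_m\rho_m$, the open balls of radius $\sup_m\rho_m+1-\delta$, and the passage to the closed ball in Step (III) are not needed.

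(iii) The one display in Lemma 3.1 does the work of both [6, Theorem 3.4] and the local-to-global result [6, Theorem 2.13].

(iv) Lemma 2.2 replaces the two proofs by contradiction with neighborhoods in $Z$. Here we use the local convexity of $Z$, which is a standing assumption in [6, Section 3]. The further assumption made there that $C$ is pointed is not needed.

(v) Both parts of the theorem, for both classes of sets $X$, follow from Lemma 4.3, so no part of the argument has to be run again.

**Corollary 4.6.** *Under the assumptions of Section 3, if AP is solvable, then the iterates of Algorithm 4.1 converge to a solution of SVEP.*

*Proof.* Any solution of AP lies in $S$, so Theorem 4.4 (i) applies. □
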